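# Affine Bregman inverse strongly monotone operators and the splitting of Legendre functions in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which affine operators $Ax=Lx-b$ are Bregman inverse strongly monotone (BISM). The kernel $f$ is assumed strongly coercive and, on bounded sets, bounded, uniformly convex and uniformly Fréchet differentiable. We prove that if $A$ is BISM and has a zero, and $L$ is symmetric or has closed range, then $f$ splits as a direct sum along $\ker L$. Consequently, on a superreflexive space, an affine operator with a zero and closed range is BISM for some kernel exactly when $L$ is cocoercive and $\ker L$ is complemented. Every least-squares gradient on a reflexive space is BISM for some kernel exactly when the space is isomorphic to a Hilbert space. On $L^p[0,1]$, $p\ne2$, no injective compact symmetric operator is BISM for any kernel. For the squared norm of an infinite-dimensional $L^p$ space, $p\neq 2$, every affine or completely continuous BISM operator is constant.

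*Keywords*: Bregman inverse strongly monotone operator; Legendre function; complemented subspace; least squares; forward-backward splitting

*MSC 2020*: 47H05, 47J25, 46B03, 46C15

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. Given $A\colon E\to E^*$ and a maximal monotone operator $B$, consider the problem of finding $z\in E$ with

$$0\in Az+Bz. \tag{1.1}$$

In many applications $A$ is affine. The model case is the *least-squares gradient*

$$Ax=K^*(Kx-d), \tag{1.2}$$

where $K$ is a bounded linear operator from $E$ into a Hilbert space.

When $E$ is a Hilbert space and (1.1) has a solution, the forward-backward method

$$x_{k+1}=(I+\lambda B)^{-1}(x_k-\lambda Ax_k) \tag{1.3}$$

converges weakly for small $\lambda>0$, provided that $A$ is *cocoercive*, that is, $\langle x-y,Ax-Ay\rangle\ge\beta\|Ax-Ay\|^2$ for some $\beta>0$ (see [3]). Every operator (1.2) has this property.

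In 2008, Butnariu and Kassay [9] introduced a substitute for cocoercivity that depends on a Legendre function $f$, the *kernel*; see also Reich and Sabach [15]. Let $T=\nabla f^*\circ(\nabla f-A)$ be the anti-resolvent of $A$. Then $A$ is *Bregman inverse strongly monotone* (BISM) with respect to $f$ if

$$\langle Tx-Ty,Ax-Ay\rangle\ge0\qquad\forall\,x,y\in E. \tag{1.4}$$

These anti-resolvents are the Bregman resolvents of maximal monotone operators (see [4], [7]). The class is therefore large, but this description does not show whether a given operator belongs to it.

In 2022, Tang, Promkam, Cholamjiak and Sunthrayuth [17] proposed Mann-type and Halpern-type versions of

$$x_{k+1}=(\nabla f+\lambda B)^{-1}(\nabla f(x_k)-\lambda Ax_k) \tag{1.5}$$

for BISM operators, with the aim of extending (1.3) to reflexive spaces. Their one concrete example is an affine operator on Euclidean $\mathbb R^3$ with a quadratic kernel. We do not use their convergence theorems. (As printed, these need a bound on $\lambda$: take $E=\mathbb R$, $f(x)=x^2/2$, $A=I$, $B=0$.) Their example and their aim suggest the following.

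**Question.** Which affine operators are BISM outside the Euclidean setting? In particular, can the kernel always be chosen so that (1.2) is BISM?

We show that the null space of the operator is an obstruction. If an affine BISM operator has a zero, and its linear part $L$ is symmetric or has closed range, then the kernel must be a sum of two functions, one on $\ker L$ and one on a closed complement. This gives a complete answer for affine operators with a zero and closed range. It also shows that the second question has a positive answer only in spaces isomorphic to a Hilbert space.

Section 2 contains definitions and known results. The splitting theorem and its consequences are proved in Section 3. Section 4 treats data fitting and $L^p$ spaces, and Section 5 gives examples.

## 2. Preliminaries

We call a convex function $f\colon E\to\mathbb R$ *admissible* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ and, on bounded sets, $f$ is bounded, uniformly convex and uniformly Fréchet differentiable. This is the class in [17, Assumption 3.1], together with the uniform differentiability invoked in the proof of [17, Theorem 3.7]. Throughout, $g=f^*$ and

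$$D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$

An *affine* operator is $Ax=Lx-b$ with $L\colon E\to E^*$ bounded and linear. We call $L$ *symmetric* if $\langle x,Ly\rangle=\langle y,Lx\rangle$ for all $x,y$. Annihilators are denoted by $N^\perp\subset E^*$ for $N\subset E$, and by $W_\perp\subset E$ for $W\subset E^*$.

**Lemma 2.1** (see [19, Sections 3.5 and 3.6]). *Let $f$ be admissible. Then $g$ is admissible. The maps $\nabla f$ and $\nabla g$ are mutually inverse, and they are bounded and uniformly continuous on bounded sets. For bounded sequences $\{x_k\}$ and $\{y_k\}$, if one of the quantities*

$$\|x_k-y_k\|,\quad\|\nabla f(x_k)-\nabla f(y_k)\|,\quad D_f(x_k,y_k),\quad\langle x_k-y_k,\nabla f(x_k)-\nabla f(y_k)\rangle$$

*tends to zero, then all four do.*

**Lemma 2.2.**

(i) ([6]) *$E$ carries an admissible function if and only if it is superreflexive.*

(ii) ([14]) *A Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space.*

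(iii) ([13]) *A Banach space is isomorphic to a Hilbert space if and only if it has type $2$ and cotype $2$. In particular, it is enough that all its separable closed subspaces be isomorphic to Hilbert spaces.*

(iv) ([11], [5]) *For $2\le q<\infty$, every subspace of $L^q[0,1]$ isomorphic to a Hilbert space is complemented. For $1<q<2$, some subspace isomorphic to $\ell^2$ is not complemented.*

Let $N\subset E$ be a closed subspace. Minimizing $f-\xi$ over a coset of $N$ gives the following fact:

$$\text{for all }x\in E,\ \xi\in E^*,\text{ exactly one }x'\in x+N\text{ satisfies }\nabla f(x')-\xi\in N^\perp. \tag{2.1}$$

The *Bregman projection* $Px$ is the minimizer of $D_f(\cdot,x)$ on $N$. It is the only point of $N$ with $\nabla f(x)-\nabla f(Px)\in N^\perp$.

We say that $f$ *splits along* $N$ if there is a closed subspace $Y$ such that $E=Y\oplus N$ and

$$f(y+n)=f(y)+f(n)-f(0)\qquad\forall\,y\in Y,\ n\in N. \tag{2.2}$$

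If $Az=0$, we may replace $A$ by $A(z+\cdot)$ and $f$ by $D_f(z+\cdot,z)$. This preserves admissibility, (1.4), weak sequential continuity of $\nabla f$, and the subspaces along which $f$ splits. We then have $A0=0$, $f(0)=0$ and $\nabla f(0)=0$, and we call the data *normalized*. In this case $f,g\ge0$, $g(0)=0$ and $D_f(0,x)=g(\nabla f(x))$.

The next lemma is standard (cf. [9], [15]).

**Lemma 2.3.** *Let $A$ be BISM with respect to an admissible $f$, with normalized data.*

(i) *$\langle x,Ax\rangle\ge\langle x-Tx,\nabla f(x)-\nabla f(Tx)\rangle\geq 0$ for all $x$.*

(ii) *Every orbit $\{T^kx\}$ is bounded, $D_f(0,T^kx)$ is nonincreasing, and $AT^kx\to0$.*

(iii) *If $x_k\rightharpoonup\bar x$ and $Ax_k\to0$, then $A\bar x=0$.*

*Proof.* We have $Ax=\nabla f(x)-\nabla f(Tx)$, and (1.4) with $y=0$ gives $\langle Tx,Ax\rangle\ge0$. This proves (i). Part (ii) follows from Lemma 2.1 and the identity

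$$D_f(0,x)-D_f(0,Tx)=D_f(Tx,x)+\langle Tx,Ax\rangle .$$

In (iii), Lemma 2.1 gives $Tx_k-x_k\to0$. Passing to the limit in (1.4) for $x_k$ and $\bar x$, we obtain $\langle\bar x-T\bar x,\nabla f(\bar x)-\nabla f(T\bar x)\rangle\le0$. Hence $T\bar x=\bar x$. $\square$

## 3. Main results

The splitting theorem applies also to nonlinear operators, under the following conditions.

**Assumption 3.1.**

(i) *$E$ is a real reflexive Banach space and $f$ is admissible.*

(ii) *$A\colon E\to E^*$ is BISM with respect to $f$.*

(iii) *There are $z\in E$ and a closed subspace $N$ such that $A$ vanishes on $z+N$, and $Ax=Ay$ implies $x-y\in N$.*

Every affine operator with a zero satisfies (iii), with $N=\ker L$.

### 3.1. Splitting theorem

We begin with a criterion that involves only the kernel.

**Lemma 3.2.** *Let $f$ be admissible, with $f(0)=0$ and $\nabla f(0)=0$, and let $N$ be a closed subspace. If $R=\nabla f-\nabla f\circ P$ is constant on each coset of $N$, then $f$ splits along $N$.*

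*Proof.* The set $\Sigma=\nabla f(N)$ is closed and contains $0$. By (2.1), it meets each coset of $N^\perp$ exactly once.

Let $\sigma\in\Sigma$ and $u\in N^\perp$, and put $x=\nabla g(u)$. Then $Px=0$ and $Rx=u$. Choose $x'\in x+N$ with $\nabla f(x')-\sigma\in N^\perp$. Then $\nabla f(Px')=\sigma$, so $\nabla f(x')=\sigma+Rx'=\sigma+u$. Therefore

$$\nabla g(\sigma+u)-\nabla g(u)=x'-x\in N.$$

Apply this to $tu$, pair with $u$, and integrate over $t\in[0,1]$. We obtain

$$g(\sigma+u)=g(\sigma)+g(u)\qquad\forall\,\sigma\in\Sigma,\ u\in N^\perp. \tag{3.1}$$

Next let $\sigma_0,\sigma_1\in\Sigma$, and write $\frac12(\sigma_0+\sigma_1)=\sigma+c$ with $\sigma\in\Sigma$ and $c\in N^\perp$. By convexity and (3.1), every $u\in N^\perp$ satisfies

$$g(\sigma)+g(c+u)=g(\sigma+c+u)\le\tfrac12g(\sigma_0)+\tfrac12g(\sigma_1)+g(u).$$

So $g(c+u)-g(u)\le C$ for a constant $C$ independent of $u$. Taking $u=0,c,2c,\dots$ gives $g(kc)\le kC$ for all $k\geq 1$. Since $g$ is strongly coercive, $c=0$.

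Thus the closed set $\Sigma$ is midpoint convex, hence convex. The map $E^*/N^\perp\to\Sigma$ that selects the representative of each coset is then affine and sends $0$ to $0$. So $\Sigma$ is a closed linear subspace, and $E^*=\Sigma\oplus N^\perp$.

Put $Y=\Sigma_\perp$. By reflexivity, $E=Y\oplus N$. For $y\in Y$ and $n\in N$, (3.1) gives

$$f(y+n)=\sup_{u\in N^\perp}\{\langle y,u\rangle-g(u)\}+\sup_{\sigma\in\Sigma}\{\langle n,\sigma\rangle-g(\sigma)\}.$$

The first supremum vanishes at $y=0$ and the second at $n=0$. This proves (2.2). $\square$

**Lemma 3.3.** *Let Assumption 3.1 hold, with normalized data. Then $A(E)\subset N^\perp$. Moreover, $y-x\in N$ implies $Ay=Ax$ and $Ty-Tx\in N$.*

*Proof.* Each $n\in N$ satisfies $An=0$ and $Tn=n$. So (1.4) gives $\langle Tx-n,Ax\rangle\ge0$ for all $n\in N$, and hence $Ax\in N^\perp$.

Let $y\in x+N$. By (2.1), there is $w\in Tx+N$ with $\nabla f(w)-\nabla f(y)\in N^\perp$. Put $x'=\nabla g(\nabla f(w)+Ax)$. Then $\nabla f(Tx')-\nabla f(w)=Ax-Ax'$, which lies in $N^\perp$. Hence

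$$\langle Tx'-w,\nabla f(Tx')-\nabla f(w)\rangle=-\langle Tx'-Tx,Ax'-Ax\rangle\le0 .$$

It follows that $Tx'=w$ and $Ax'=Ax$. Assumption 3.1(iii) now gives $x'\in x+N$. Since $\nabla f(x')-\nabla f(y)\in N^\perp$, uniqueness in (2.1) gives $x'=y$. $\square$

Next we show that, for symmetric operators, the orbits of $T$ converge in norm. The last step of the proof, which uses indices of smallest residual, follows the argument of Schöpfer, Louis and Schuster [16] for Landweber iterations.

**Lemma 3.4.** *Let $f$ be admissible and let $A=L$ be linear, symmetric and BISM, with normalized data. Then*

$$g(\xi+Lv)\le g(\xi)+\langle\nabla g(\xi),Lv\rangle+\tfrac12\langle v,Lv\rangle\qquad\forall\,\xi\in E^*,\ v\in E, \tag{3.2}$$

*and every orbit $\{T^kx\}$ converges in norm to a point of $\ker L$.*

*Proof.* By Lemma 2.3(i), the form $(v,w)=\langle v,Lw\rangle$ is positive semidefinite. Put $|v|=(v,v)^{1/2}$. The Cauchy–Schwarz inequality gives $\|Lv\|\le\|L\|^{1/2}|v|$.

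Fix $\xi$, put $x=\nabla g(\xi)$, and define

$$\gamma(v)=g(\xi+Lv)-g(\xi)-(x,v),\qquad G(v)=\nabla g(\xi+Lv)-x .$$

Then $\gamma\ge0$, and

$$\gamma(w)\ge\gamma(v)+(G(v),w-v)\qquad\forall\,v,w\in E. \tag{3.3}$$

The function $m(r)=\sup_{|v|\le r}\gamma(v)$ is finite, and $m(0)=0$. We claim that

$$m(r)-m(r')\le r(r-r')\qquad(0\le r'<r). \tag{3.4}$$

We may suppose that $m(r)>0$. Choose $v_k$ with $|v_k|\le r$ and $\gamma(v_k)\to m(r)$. The vectors $G_k=G(v_k)$ are bounded in $E$, so we may assume that $|G_k|\to cr$. Taking $w=0$ in (3.3) shows that $c>0$. Taking $w=rG_k/|G_k|$ shows that $(G_k,v_k)\to cr^2$. Hence $|G_k-cv_k|\to0$, and so $LG_k-cLv_k\to0$ in norm.

For $y_k=x+G_k$ we have $\nabla f(y_k)=\xi+Lv_k$. Therefore

$$Ly_k-Lx=cLv_k+o(1),\qquad\nabla f(Ty_k)-\nabla f(Tx)=(1-c)Lv_k+o(1).$$

Suppose that $c>1$. Then (1.4) gives

$$\langle Ty_k-Tx,\nabla f(Ty_k)-\nabla f(Tx)\rangle=\frac{1-c}{c}\langle Ty_k-Tx,Ly_k-Lx\rangle+o(1)\le o(1).$$

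By Lemma 2.1, $Lv_k\to0$. Then $\gamma(v_k)\to0$, a contradiction. Thus $c\le1$.

Taking $w=(r'/r)v_k$ in (3.3) and passing to the limit now proves (3.4). Summing (3.4) over fine partitions of $[0,r]$ gives $m(r)\le r^2/2$, which is (3.2).

Now let $x_k=T^kx$ be any orbit, and put $e_k=g(\nabla f(x_k))$. Inequality (3.2) with $\xi=\nabla f(x_k)$ and $v=-x_k$ gives $|x_k|^2\le2(e_k-e_{k+1})$. In particular $|x_k|\to0$. So infinitely many indices $l$ satisfy $|x_l|\le|x_j|$ for all $j\le l$. For such an $l$ and any $k<l$,

$$D_f(x_l,x_k)=e_k-e_l-\sum_{j=k}^{l-1}(x_l,x_j)\le e_k-e_l+\sum_{j=k}^{l-1}|x_j|^2\le3(e_k-e_l).$$

Since $\{e_k\}$ converges, Lemma 2.1 shows that $\{x_k\}$ is a Cauchy sequence. Its limit lies in $\ker L$ because $Lx_k\to0$. $\square$

We can now prove the main theorem.

**Theorem 3.5.** *Let Assumption 3.1 hold, together with one of the following conditions:*

(a) *every bounded sequence with $Ax_k\to0$ satisfies $\operatorname{dist}(x_k,z+N)\to0$;*

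(b) *$\nabla f$ is weakly sequentially continuous;*

(c) *$A$ is affine with symmetric linear part.*

*Then $f$ splits along $N$. In particular, $N$ is complemented. Condition* (a) *holds if $N$ has finite codimension, and also if $A$ is affine with closed range.*

*Proof.* Normalize the data, so that $A^{-1}0=N$. Fix $x\in E$ and put $x_k=T^kx$. By Lemma 3.3,

$$\nabla f(x)-\nabla f(x_k)=\sum_{j<k}Ax_j\in N^\perp. \tag{3.5}$$

Hence $Px_k=Px$ for all $k$. We claim that $\nabla f(x_k)\rightharpoonup\nabla f(Px)$.

In case (a), Lemma 2.3(ii) provides $n_k\in N$ with $x_k-n_k\to0$. Then $D_f(Px,x_k)\le D_f(n_k,x_k)\to0$, so $x_k\to Px$.

In case (b), each weak cluster point $\bar x$ of $\{x_k\}$ lies in $N$, by Lemma 2.3(iii). By (3.5) it satisfies $\nabla f(x)-\nabla f(\bar x)\in N^\perp$. So $\bar x=Px$, and the claim follows.

In case (c), $\{x_k\}$ converges in norm to a point of $N$ by Lemma 3.4. By (3.5), this point is $Px$.

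Thus, in every case,

$$\nabla f(x)-\nabla f(Px)=\sum_{j=0}^\infty AT^jx,$$

with weak convergence of the series. By Lemma 3.3, each term depends only on the coset $x+N$. Lemma 3.2 now shows that $f$ splits along $N$.

For the last assertion, suppose first that $N$ has finite codimension. Then the quotient map onto $E/N$ takes weakly convergent sequences to norm convergent ones, and (a) follows from Lemma 2.3(iii). If $A$ is affine with closed range, then $\operatorname{dist}(x,N)\le C\|Lx\|$, which gives (a). $\square$

### 3.2. Characterization theorems

We first determine the operators that can be made BISM by a choice of kernel, among those with a zero and closed range.

**Theorem 3.6.** *Let $E$ be superreflexive, and let $Ax=Lx-b$ have a zero and closed range. Then $A$ is BISM with respect to some admissible function if and only if $L$ is cocoercive and $\ker L$ is complemented.*

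*Proof.* By translation we may assume that $b=0$. Put $N=\ker L$.

Suppose that $L$ is BISM, with normalized data. Theorem 3.5 gives $E=Y\oplus N$. Since its range is closed, $L$ is bounded below on $Y$. So $\|\nabla f(y)-\nabla f(Ty)\|=\|Ly\|$ is bounded away from zero on the unit sphere of $Y$. By Lemmas 2.1 and 2.3(i), $\langle y,Ly\rangle\ge c\|y\|^2$ on $Y$ for some $c>0$. As $L(E)\subset N^\perp$, for $x=y+n$ we get

$$\|L\|^2\langle x,Lx\rangle=\|L\|^2\langle y,Ly\rangle\ge c\|Lx\|^2 .$$

Hence $L$ is cocoercive.

Conversely, let $L$ be cocoercive and $E=Y\oplus N$. For $n\in N$ and all real $t$ we have $\langle x+tn,Lx\rangle\ge0$, so $L(E)\subset N^\perp$. Since $L$ is bounded below on $Y$,

$$(y,y')=\tfrac12\langle y,Ly'\rangle+\tfrac12\langle y',Ly\rangle$$

is an inner product that defines an equivalent norm on $Y$. Define a bounded operator $\Lambda$ on $Y$ by $(y',\Lambda y)=\langle y',Ly\rangle$.

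Let $h$ be admissible on $N$, and put $f(y+n)=\frac\kappa2(y,y)+h(n)$ with $\kappa>0$. This function is admissible, and $T(y+n)=y-\kappa^{-1}\Lambda y+n$. So $T$ is linear, and

$$\langle Tx,Lx\rangle=(y,y)-\kappa^{-1}(\Lambda y,\Lambda y)\ge0$$

for large $\kappa$. This is (1.4). $\square$

**Theorem 3.7.** *For a reflexive space $E$, the following are equivalent:*

(i) *$E$ is isomorphic to a Hilbert space;*

(ii) *every least-squares gradient* (1.2) *on $E$ is BISM with respect to some admissible function;*

(iii) *for every compact $K\colon E\to\ell^2$, the operator $K^*K$ is BISM with respect to some admissible function.*

*Proof.* For (i)⇒(ii), take an equivalent Hilbert norm and $f=\frac\kappa2\|\cdot\|^2$ with $\kappa>\|K\|^2$. The implication (ii)⇒(iii) is trivial.

Assume (iii). Let $W$ be a separable closed subspace of $E^*$, and let $\{w_i\}$ be dense in its unit ball. The operator $Kx=(2^{-i}\langle x,w_i\rangle)_{i\geq 1}$ is compact, and $\ker K^*K=W_\perp$. By Theorem 3.5(c), $W_\perp$ is complemented in $E$. So $W=(W_\perp)^\perp$ is complemented in $E^*$.

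It follows that, in each separable closed subspace of $E^*$, all closed subspaces are complemented. By Lemma 2.2(ii) and (iii), $E^*$ is isomorphic to a Hilbert space, and so is $E$. $\square$

If the kernel is fixed in advance, operators of rank one already force it to be quadratic.

**Theorem 3.8.** *Let $\dim E\ge2$ and let $f$ be admissible. Each operator $x\mapsto\langle x,a\rangle a$, $a\in E^*$, has a positive multiple that is BISM with respect to $f$ if and only if $\nabla f$ is affine.*

*Proof.* Normalize $f$ at $0$. If $\nabla f=Q$ is linear and $Lx=\varepsilon\langle x,a\rangle a$, then $T$ is linear and

$$\langle Tx,Lx\rangle=\varepsilon\langle x,a\rangle^2\bigl(1-\varepsilon\langle Q^{-1}a,a\rangle\bigr)\ge0$$

for small $\varepsilon>0$.

Conversely, Theorem 3.5 shows that $f$ splits along $\ker a$ for each $a\ne0$. Taking conjugates, we see that $g$ splits along every line $\mathbb Ra$. Let $\Pi\subset E^*$ be a two-dimensional subspace. Then $g|_\Pi$ splits along every one-dimensional subspace of $\Pi$.

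Choose coordinates on $\Pi$ in which $g(s,t)=g_1(s)+g_2(t)$. Let $(\alpha,\beta)$ span the complement in the splitting along $(1,1)$. With $\Delta_h\varphi=\varphi(\cdot+h)-\varphi$, we have

$$\Delta_h\Delta_{\alpha k}g_1(s)+\Delta_h\Delta_{\beta k}g_2(t)=0\qquad\forall\,s,t,h,k\in\mathbb R .$$

Strict convexity forces $\alpha\beta\ne0$. So all second differences of $g_1$ and $g_2$ are independent of the base point. Differentiating in the base point gives Cauchy's equation for $g_i'-g_i'(0)$. Hence $g_1$ and $g_2$ are quadratic.

Thus $g$ is a quadratic form on every $\Pi$, and it satisfies the parallelogram law on $E^*$. So $\nabla g$ and $\nabla f$ are linear. $\square$An injective operator has no null space to exploit. If it is compact, however, it acquires one in an ultrapower.

**Theorem 3.9.** *Let $Ax=Lx-b$ have a zero, where $L$ is symmetric, compact and injective. If $A$ is BISM with respect to an admissible $f$, then $\nabla f$ is weakly sequentially continuous.*

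*Proof.* Normalize the data, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. By Lemma 2.2(i), $E$ is superreflexive. So the ultrapower $\tilde E=E_{\mathcal U}$ is reflexive, with dual $(E^*)_{\mathcal U}$ (see [10]). Define

$$\tilde f((x_k))=\lim_{\mathcal U}f(x_k),\qquad\tilde L(x_k)=(Lx_k).$$

The conditions that define admissibility are uniform. Hence $\tilde f$ is admissible, and $\nabla\tilde f$ and its inverse act termwise. Therefore $\tilde L$ is symmetric and BISM with respect to $\tilde f$.

Since $L$ is compact and injective, $\tilde N=\ker\tilde L$ consists of the classes whose weak $\mathcal U$-limit is $0$. By Theorem 3.5(c), $\tilde f$ splits along $\tilde N$, with some complement $\tilde Y$. By (2.2), the unique minimizer of $\tilde f$ on any coset of $\tilde N$ belongs to $\tilde Y$.

A constant sequence $x\in E$ satisfies $\nabla\tilde f(x)\in\tilde N^\perp$. So it minimizes $\tilde f$ on $x+\tilde N$, and $E\subset\tilde Y$. Consequently

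$$\tilde f(x+n)=f(x)+\tilde f(n)\qquad\forall\,x\in E,\ n\in\tilde N .$$

Take $n=(v_k)$ with $v_k\rightharpoonup0$, and differentiate in a direction $x'\in E$. We obtain

$$\lim_{\mathcal U}\langle x',\nabla f(x+v_k)\rangle=\langle x',\nabla f(x)\rangle .$$

Since $\mathcal U$ is arbitrary, $\nabla f(x+v_k)\rightharpoonup\nabla f(x)$. $\square$

**Remark 3.10.** (1) The characterizations in [4] and [7] describe BISM operators through their anti-resolvents, for a fixed kernel. We know of no earlier result that derives a decomposition of the kernel or of the space from (1.4).

(2) Compare (1.4) with relative smoothness [2], which is among the conditions under which Bùi and Combettes [8, Proposition 2.1(iii)] study (1.5). See [18] for related cocoercivity inequalities. For a positive symmetric $L$, relative smoothness with constant one reads

$$D_f(x+v,x)\ge\tfrac12\langle v,Lv\rangle .$$

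This follows from (3.2) and the Fenchel–Young inequality, so it holds whenever $L$ is BISM. It can also be arranged on every superreflexive space, by adding $\frac12\langle x,Lx\rangle$ to any admissible function. By Theorem 3.7, the converse implication therefore fails, even after a change of kernel, on every superreflexive space that is not isomorphic to a Hilbert space.

## 4. Some applications

In this section $1<p<\infty$ and $q=p/(p-1)$.

### 4.1. Data fitting with separable kernels

**Theorem 4.1.** *Let $f(x)=\sum_{i=1}^m\varphi_i(x_i)$ be admissible on $\mathbb R^m$, where no $\varphi_i$ is a quadratic polynomial. Let $K$ be a matrix and $\psi$ a differentiable, strictly convex function such that $\psi\circ K$ has a minimizer. If $A=\nabla(\psi\circ K)$ is BISM with respect to $f$, then the nonzero columns of $K$ are linearly independent.*

*Proof.* If $Ax=Ay$, then $\langle Kx-Ky,\nabla\psi(Kx)-\nabla\psi(Ky)\rangle=0$, so $Kx=Ky$. Thus Assumption 3.1 holds with $N=\ker K$. By Theorem 3.5, $f$ splits along $N$, with some complement $Y$. For $y\in Y$ and $n\in N$, this gives

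$$\sum_{i=1}^m\Delta_{hy_i}\Delta_{kn_i}\varphi_i(x_i)=0\qquad\forall\,x\in\mathbb R^m,\ h,k\in\mathbb R .$$

Each summand is therefore independent of $x_i$. If $y_in_i\ne0$, then $\varphi_i$ is quadratic, as in the proof of Theorem 3.8. So each coordinate vanishes identically on $Y$ or on $N$. Since $Y+N=\mathbb R^m$, the subspace $N$ is spanned by coordinate vectors, which is the assertion. $\square$

In particular, these kernels cover no least-squares problem whose matrix has more nonzero columns than rows, however the data term is scaled.

### 4.2. Arbitrary kernels on $L^p[0,1]$

**Theorem 4.2.** *Every cocoercive linear operator on $L^p[0,1]$ with closed range is BISM with respect to some admissible function if and only if $p\le2$.*

*Proof.* Let $L$ be such an operator, and put $N=\ker L$. As in the proof of Theorem 3.6, $L(E)\subset N^\perp$, and the form $\langle x,Lx\rangle$ is equivalent to $\operatorname{dist}(x,N)^2$. So $E/N$ and its dual $N^\perp\subset L^q$ are isomorphic to Hilbert spaces. If $p\le2$, then $N^\perp$ is complemented by Lemma 2.2(iv). Hence $N$ is complemented, and Theorem 3.6 applies.

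If $p>2$, let $V$ be an isomorphism of $\ell^2$ onto an uncomplemented subspace $W\subset L^q$. Then $VV^*$ is cocoercive and has range $W$. Its null space $W_\perp$ is not complemented, so Theorem 3.6 excludes every kernel. $\square$

The next proof uses the copy of $\ell^p(\ell^2)$ inside $L^p$. Kalton [12] used the same obstruction for renormings with property (M).

**Theorem 4.3.** *Let $E=L^p[0,1]$ with $p\ne2$. Let $Ax=Lx-b$ have a zero, where $L$ is symmetric, compact and injective. Then $A$ is not BISM with respect to any admissible function.*

*Proof.* Suppose that it is, and normalize the data. By Theorem 3.9 and dominated convergence, whenever $v_k\rightharpoonup0$,

$$f(x+v_k)-f(v_k)=\int_0^1\langle x,\nabla f(sx+v_k)\rangle\,ds\to f(x). \tag{4.1}$$

Let $r_{i1},r_{i2},\dots$ be the Rademacher functions transplanted to $[2^{-i},2^{1-i}]$ and normalized in $L^p$. By Khintchine's inequality, there are $\alpha,\beta>0$ such that, for each $i$ and $m$, any sum of $m$ distinct functions $r_{ij}$ has norm in $[\alpha\sqrt m,\beta\sqrt m]$. Choose $0<\delta\le\omega$ such that $\delta\le f(x)\le\omega$ whenever $\alpha\le\|x\|\le\beta$.

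Fix $m$ and put $t=m^{-1/2}$. For each $i$, pass to a subsequence in $j$ along which $f(tr_{ij})$ converges, to $c_i$ say. Since $r_{ij}\rightharpoonup0$ as $j\to\infty$, repeated use of (4.1) gives $j_1<\dots<j_m$ for which $f(t\sum_kr_{ij_k})$ is arbitrarily close to $mc_i$. Thus $\delta\le mc_i\le\omega$. We can therefore choose $w_i=r_{i,j(i)}$ with

$$\delta/2\le mf(tw_i)\le2\omega .$$

The $w_i$ are disjointly supported unit vectors, so $w_i\rightharpoonup0$. By (4.1) again, there are $i_1<\dots<i_m$ such that $y_m=t\sum_kw_{i_k}$ satisfies

$$\delta/4\le f(y_m)\le4\omega,\qquad\|y_m\|=m^{1/p-1/2}.$$

Let $m\to\infty$. For $p<2$ this contradicts coercivity. For $p>2$ it contradicts continuity at $0$. $\square$

For example, the theorem applies to (1.2) when $K\colon L^p\to L^2$ is the integration operator $Kx(s)=\int_0^sx$ and $d\in K(L^p)$.

### 4.3. The squared norm

For the kernel used in [17, Corollary 3.10], neither symmetry nor a zero is needed. We call $A$ *completely continuous* if $x_k\rightharpoonup x$ implies $Ax_k\to Ax$ in norm.

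**Theorem 4.4.** *Let $E=L^p(\mu)$ be infinite-dimensional, with $p\ne2$, and let $f$ be a positive multiple of $\|\cdot\|^2$. If $A\colon E\to E^*$ is BISM and is affine or completely continuous, then $A$ is constant.*

*Proof.* Rescaling $f$ and $A$ together, we may take $f=\frac12\|\cdot\|^2$. Put $jx=|x|^{p-2}x$. Then

$$\nabla f(x)=Jx=\|x\|^{2-p}jx,\qquad J^{-1}\xi=\|\xi\|^{2-q}j^{-1}\xi .$$

Choose unit vectors $v_k$ with pairwise disjoint supports $S_k$. If $A$ is affine, we can also arrange that $Lv_k\to0$, as follows. The space $L^q$ has type $2$ when $p<2$ and cotype $2$ when $p>2$, whereas $\ell^p$ does not (see [1]). So $L$ is not bounded below on the span of any tail of $\{v_k\}$. We replace $\{v_k\}$ by suitable successive normalized blocks.

Fix $x\in E$ and $s>0$, and put $x_k=x\mathbf 1_{S_k^c}+sv_k$. In both cases $Ax_k\to Ax$. Define

$$\rho=(\|x\|^p+s^p)^{1/p},\qquad\zeta=jx-\rho^{p-2}Ax,\qquad\tau=(\|\zeta\|^q+s^p)^{1/q}.$$

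The restrictions of a fixed function to the sets $S_k$ tend to zero in norm. Hence

$$Jx_k-Ax_k=\rho^{2-p}\bigl(\zeta\mathbf 1_{S_k^c}+s^{p-1}jv_k\bigr)+o(1).$$

Since $J^{-1}$ is uniformly continuous on bounded sets and $v_k\rightharpoonup0$, it follows that

$$Tx_k\rightharpoonup y_s:=\rho^{2-p}\tau^{2-q}j^{-1}\zeta .$$

Passing to the limit in (1.4), we obtain

$$\langle y_s-Tx',Ax-Ax'\rangle\ge0\qquad\forall\,x'\in E. \tag{4.2}$$

Now let $s\to\infty$. Then $\rho\sim s$. Since $(p-2)q<p$, also $\tau\sim s^{p-1}$. Thus $\rho^{2-p}\tau^{2-q}\to1$. We show that

$$\langle J^{-1}Ax,Ax-Ax'\rangle\le0\qquad\forall\,x,x'\in E. \tag{4.3}$$

If $p>2$, then $\rho^{-(p-2)(q-1)}y_s\to-j^{-1}Ax$, and (4.3) follows from (4.2).

If $p<2$, then $y_s\to x$, so $\langle x-Tx',Ax-Ax'\rangle\ge0$ for all $x,x'$. Put $x=Tx'+\varepsilon v$ with $v$ arbitrary, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. By continuity of $A$, we get $A\circ T=A$. Hence $T^kx=J^{-1}(Jx-kAx)$ for every $x$. Inequality (1.4) for $T^{k-1}x$ and $x'$ becomes

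$$\langle J^{-1}(Jx-kAx)-Tx',Ax-Ax'\rangle\ge0 .$$

Dividing by $k$ and letting $k\to\infty$ gives (4.3).

Finally, add (4.3) to the same inequality with $x$ and $x'$ exchanged. Since $J^{-1}$ is strictly monotone, $Ax=Ax'$. $\square$

## 5. Examples

The first example exhibits the obstruction of Theorem 4.1 by direct computation.

**Example 5.1.** Let $\varphi(t)=t^2/2$ for $t\le0$ and $\varphi(t)=t^2$ for $t\ge0$. Put $f(x)=\varphi(x_1)+\varphi(x_2)$ on $\mathbb R^2$. This kernel is strongly convex and has a Lipschitz gradient. For $0<\varepsilon\le1$, let $Ax=\varepsilon(x_1+x_2)(1,1)$.

Take $x=(1,1)$ and $y=(3+\varepsilon,-1)$, and put $c=\varepsilon(2+\varepsilon)$. Then

$$Tx=(1-\varepsilon,1-\varepsilon),\qquad Ty=\bigl(3+\varepsilon-\tfrac c2,\,-1-c\bigr),\qquad Ay-Ax=\varepsilon^2(1,1).$$

Therefore $\langle Ty-Tx,Ay-Ax\rangle=-\frac32\varepsilon^4<0$, however small $\varepsilon$ is.

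The second example shows that Theorem 4.3 does not extend to $\ell^p$.

**Example 5.2.** On $\ell^p$, let $Lx=(2^{-i}x_i)_i$ and $f(x)=\frac1p\|x\|^p+\frac12\langle x,Lx\rangle$. Then $f$ is admissible, and $L$ is symmetric, compact and injective. The anti-resolvent $T=(j+L)^{-1}\circ j$ acts on each coordinate by an increasing function. Hence $L$ is BISM.

The last example shows that an affine BISM operator without a zero need not split the kernel.

**Example 5.3.** On $\mathbb R^2$, let $A(w,s)=(w,1)$, and put

$$F(w,r)=w^2+\sqrt{w^2+4^r}-2^{r+1}-r^2,\qquad f(w,s)=\max_{r\in\mathbb R}\{F(w,r)+rs\}.$$

Differentiation gives $F_{ww}\ge2$ and $F_{rr}\le-2$. So the maximizer $r=r(w,s)$ is smooth, and for fixed $w$ it takes every real value. We have $\nabla f(w,s)=(F_w(w,r),r)$.

The Hessian of $f$ is positive definite, since $f_{ss}=-1/F_{rr}$ and $\det\nabla^2f=-F_{ww}/F_{rr}$. Also, $f(w,s)\ge w^2+\sup_r\{rs-r^2-2^r\}$, so $f$ is strongly coercive. Thus $f$ is admissible.

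The function $F_w(w,r)=2w+w/\sqrt{w^2+4^r}$ satisfies

$$F_w(w,r)-w=F_w(w/2,r-1).$$

So the first coordinate of $T(w,s)$ is $w/2$. The left side of (1.4) equals $\frac12(w-w')^2$, and $A$ is BISM.

If $f$ split along $\ker L=\{0\}\times\mathbb R$, then $\nabla f$ would map each vertical line into a straight line. But the image of $\{1\}\times\mathbb R$ is the curve $r\mapsto(F_w(1,r),r)$, whose first coordinate is bounded and nonconstant.

## 6. Conclusions

We have shown that Bregman inverse strong monotonicity of a single affine operator can force a direct sum decomposition of the kernel and of the space. This determines which affine operators with a zero and closed range are BISM for some admissible kernel. It also shows that the BISM hypothesis covers all least-squares problems only on spaces isomorphic to a Hilbert space, even when the kernel may depend on the problem.

Two cases remain open. We have not classified, for general kernels, the affine operators that have no zero or have nonclosed range. We also do not know whether the splitting persists for nonsymmetric linear operators with nonclosed range when $\nabla f$ is not weakly sequentially continuous.
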